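# Efficient transformations that preserve the logistic loss expose examples, unless random k-SAT has short refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

A device transforms $m$ private examples with $d$ features, and a learner works on the result. We ask what privacy is possible when the device is efficient and the learner has unlimited computing power. We assume that no fixed polynomial number of clauses gives random $k$-SAT short certificates of unsatisfiability for every $k$.

Let $d/\alpha^2\le m\le d^C$ and $\alpha\le1$. We show that a polynomial-size one-shot transformation which determines the logistic loss within $\alpha$, for unit-norm observations and classifiers of norm at most $\sqrt d$, must expose $\Omega(d/\alpha^2)$ examples for infinitely many $d$. Exposure is to an unbounded observer who knows the other examples. In particular, $(\varepsilon,\delta)$-differential privacy with $\varepsilon\le C\log d$ forces $\delta=\Omega(d/(\alpha^2m))$. Publishing raw examples matches both bounds up to constants depending on $C$.

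The same holds for marginals and agnostic linear classification when $\alpha$ is below a constant depending on $C$. With interaction, we obtain $\delta=\Omega(d^{1-1/r}/(\alpha m))$ for every fixed $r\ge2$, with constants and accuracy thresholds also depending on $r$.

## Technical Field

This paper concerns private learning from transformed data, and whether its computational cost can be passed from the data holder to the learner.

## Background Art

The architecture of [1, 2] has a data collection device and a separate learner. The device computes Rademacher observations (rados), which are random subset sums of the vectors $y_ix_i$. The complete set of rados determines the logistic loss of every linear classifier. The aim is a cheap transformation that approximately keeps this property and protects the examples.

If the device has exponential time, this aim can be met with differential privacy [3] and polynomially many examples [4, 5]. Faster mechanisms exist for some tasks, but remain superpolynomial for the release of all marginals [6].

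The published computational barriers each restrict more than the running time of the device. Some require the output to be a dataset or coreset [7, 8]. Some confine the device to statistical queries or local randomisers [5, 9]. Those based on traitor tracing use cryptographic queries and require that answers be efficiently computable from the release [10–13]. There are also attacks on instance encodings [14] and information-theoretic memorisation bounds [15], but these do not distinguish efficient devices from inefficient ones.

The efficiency of the recipient matters. As noted in [12, footnote 4], building on [16], every polynomial-size query family has an efficient private release if decoding may be slow. The hardness theorem of [12] for such families thus disappears when the work is moved to the learner. One could hope to do the same for the logistic loss, with a better transformation than rados. We show that one cannot, under an assumption on random formulas.

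## Disclosure of Results

An example is a pair $(x,y)\in\{0,1\}^d\times\{-1,1\}$, and a sample $S$ is a list of $m$ examples. A *device* is a randomised Boolean circuit holding $S$. A *one-shot* device sends a single message. An *interactive* device computes each message from $S$, its coins and the previous messages, and its size also bounds the transcript length. The *learner* is any randomised strategy, with no computational limit.

Let $M_S$ be the law of the transcript with the prescribed learner. For $L\ge1$, put
$$D_L(P\|Q)=\sum_o\big(P(o)-LQ(o)\big)_+ .$$
This function is jointly convex. The device is $(\varepsilon,\delta)$-*differentially private* if $D_{e^\varepsilon}(M_S\|M_{S'})\le\delta$ whenever $S,S'$ differ in one example. Logarithms are natural.

**Definition 1.** A device *solves* one of the following tasks with accuracy $\alpha$ if some learner achieves it with probability at least $2/3$.

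- *Logistic loss.* For every $S$, estimate within $\alpha$, simultaneously for all $\|\theta\|_2\le\sqrt d$,
$$F_{\log}(S,\theta)=\frac1m\sum_j\log\big(1+e^{-y_j\theta^{\top}\bar x_j}\big),\qquad \bar x=\frac{x}{\max(1,\|x\|_2)} .$$
- *Marginals.* For every $S$, estimate within $\alpha$ the frequencies of all conjunctions of features and negated features.
- *Classification.* For $S$ drawn i.i.d. from any distribution, output a classifier of any form whose error exceeds that of the best linear classifier by at most $\alpha$.

**Definition 2.** Let $S$ be drawn i.i.d. from a distribution $\mathcal D$. Let $M_{S\setminus j}$ be the average of $M_S$ when example $j$ is redrawn from $\mathcal D$. An output $o$ *$L$-exposes* example $j$ if $M_S(o)>L\,M_{S\setminus j}(o)$. Set
$$e_L(M)=\sum_{j=1}^m\mathbb E_S\,D_L(M_S\|M_{S\setminus j}).$$

For an observer who knows the other examples, exposure multiplies the probability of the true example by more than $L$. It gives a membership test with false positive rate at most $1/L$. The expected number of $L$-exposed examples is at least $e_L(M)$. By convexity, differential privacy gives $e_L(M)\le m\delta$ for $L\ge e^\varepsilon$.

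The data on which exposure will occur are pure noise. In the distribution $\mathcal N_{n,k}$, the first $2n$ features form $n$ pairs. We choose $k$ distinct pairs uniformly, switch on one random feature in each, and leave all other features off. The label is an independent fair sign.

Our assumption is that there are *no short certificates*.

**(NSC)** For every integer $C$ there is a $k$ for which no polynomial-size family of nondeterministic circuits does both of the following on $k$-CNF formulas with $n$ variables and $n^C$ clauses: reject every satisfiable formula, and accept a random formula with probability $1-o(1)$.

Clauses are independent and uniform, each on $k$ distinct variables. This is the nondeterministic, non-uniform form of the assumption of Daniely and Shalev-Shwartz [17], in the spirit of Rudich [18]. Known efficient refutations need about $n^{k/2}$ clauses [19]. Known nondeterministic ones save less than a factor $\sqrt n$ [20, 21].

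**Theorem 3 (one-shot devices).** *Assume (NSC). Fix an integer $C\ge1$ and one of the three tasks. There are integers $k,K$ and constants $c,\alpha_0>0$, with $\alpha_0=1$ for the logistic loss, such that the following holds.*

*Let a polynomial-size family of one-shot devices solve the task with accuracy $\alpha=\alpha(d)\le\alpha_0$, where $d/\alpha^2\le m\le d^C$. Then for infinitely many $d=Kn$, on samples from $\mathcal N_{n,k}$,*
$$e_{d^C}(M)\ge \frac{cd}{\alpha^2}.$$
*For these $d$, differential privacy with $\varepsilon\le C\log d$ requires $\delta\ge cd/(\alpha^2m)$.*

The next statement is standard. It shows that Theorem 3 is tight and that the obstacle is computational.

**Proposition 4.** *Let $\alpha\le1$. There is $m_0=O(d/\alpha^2)$ such that, for $m\ge m_0$, publishing $m_0$ uniformly drawn examples and their positions solves all three tasks. This exposes at most $m_0$ examples and is $(0,m_0/m)$-differentially private. An unbounded device can solve the tasks with $(1,0)$-differential privacy from $O(d^{5/2}/\alpha^3)$ examples.*

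*Proof.* Accuracy follows from the VC bound and, for the logistic loss, the Rademacher contraction bound $O(\sqrt{d/m_0})$. Each position is published with probability at most $m_0/m$. For the last statement, follow [4] and run the exponential mechanism over the $2^{(d+1)m_0}$ samples of size $m_0$, scored by their largest error. This score has sensitivity at most $\sqrt d/m$. ∎

**Theorem 5 (interactive devices).** *Assume (NSC). Fix integers $C\ge1$, $r\ge2$ and one of the three tasks. There are $c,\alpha_0>0$, with $\alpha_0=1$ for the logistic loss, such that the following holds.*

*Let a polynomial-size family of interactive devices solve the task with $\alpha\le\alpha_0$ and $d/\alpha^2\le m\le d^C$. If the devices are $(\varepsilon,\delta)$-differentially private with $\varepsilon\le C\log d$, then for infinitely many $d$,*
$$\delta\ge \frac{c\,d^{1-1/r}}{\alpha m}.$$

The underlying principle needs no assumption and applies to general concept classes.

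**Theorem 6 (arbitrary classes).** *Let $\mathcal C$ be a class of $\pm1$-valued functions on $\{0,1\}^d$, closed under negation. Suppose an interactive device of size $T$ is $(\varepsilon,10^{-5}/m)$-differentially private. Suppose it lets a learner reach error at most $1/3$ with probability at least $2/3$, for every target in $\mathcal C$ and every distribution of observations.*

*Put $N=\lceil10^{10}m^2e^{2\varepsilon}\rceil$. For every distribution $\mu$ on $\{0,1\}^d$, there is a nondeterministic circuit of size $\mathrm{poly}(T,N)$ that rejects every list of $N$ examples consistent with a member of $\mathcal C$. It accepts with probability at least $9/10$ when the observations are i.i.d. from $\mu$ and the labels are independent fair signs.*

Remarks:

- Theorem 3 covers every polynomial-time rado scheme, whatever its subset distribution, its noise, or the loss used to decode it.
- It does not prevent a device from privately fitting one convex objective fixed in advance [22]. It concerns transformations that preserve the loss as a function of $\theta$.
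- Privacy here is statistical, as it must be against an unbounded learner. Nothing is claimed about computational privacy or several non-colluding learners.
- The bound of Theorem 5 is below that of Proposition 4 by a factor $d^{1/r}/\alpha$. We do not know whether this gap is real.

Several ideas in the proofs have earlier sources. Running a learner on a resampled instance in order to refute it comes from [17, 23]. Using transcripts of a hiding protocol as advice is due to Abadi, Feigenbaum and Kilian [24]. That information loss yields nondeterministic or zero-knowledge proofs, and the use of minimax to choose the advice, come from work on instance compression [25–27]. Lemma 11 is a form of the known link between privacy, subsampling and perfect generalisation [28].

The new steps are to derive refutations from a private device without ever running its learner, and to bound information by exposure sharply enough to obtain $d/\alpha^2$.

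## Best Mode for Carrying Out the Proofs

We feed the device examples resampled from a system of parity equations. If the system has a good solution, the learner succeeds, so the output carries much information about the system. If the system is random, only exposed examples can carry that information. Since the device is a small circuit, the second situation has a short certificate.

### Computational complexity tools

We use two published results. Each of the following promise problems is in AM, and hence has polynomial-size nondeterministic circuits.

- **Entropy difference** [29, 30]. Given circuits sampling $X_1,X_2$ from uniform bits, accept if $H(X_1)\ge H(X_2)+1$ and reject if $H(X_2)\ge H(X_1)+1$. Here entropy is in bits.
- **Set lower bound** [31]. Fix $\zeta>0$. Given a circuit and an integer $q$, accept if it has at least $q$ satisfying inputs and reject if it has at most $(1-\zeta)q$.

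An *equation* is a pair $(a,b)$, where $a$ is an ordered $k$-tuple of distinct elements of $[n]$ and $b\in\{-1,1\}$. Let $U$ be the uniform distribution on equations. For $t\in\{-1,1\}^n$, write $\chi_t(a)=\prod_l t_{a_l}$. For a distribution $P$ on equations and a $[-1,1]$-valued function $h$, put
$$\mathrm{cor}_P(h)=\mathbb E_P[b\,h(a)],\qquad \mathrm{val}(P)=\max_t\mathrm{cor}_P(\chi_t).$$
A *system* $\Phi$ is a list of $N$ equations, identified with its empirical distribution. A random system has i.i.d. equations from $U$.

An *$\eta$-refuter* is a nondeterministic circuit that rejects every system with $\mathrm{val}\ge\eta$ and accepts a random system with probability at least $1-\eta/2$.

**Lemma 7.** *Assume (NSC). For every integer $E\ge1$ there are $k\ge2$ and $\eta\in(0,1)$ such that, for no choice of $N(n)\le n^E$, do polynomial-size $\eta$-refuters exist for all large $n$.*

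*Proof.* This is the usual reduction from SAT to XOR (see [19]). Suppose that for some $E$ refuters exist for all $k\ge2$ and all $\eta$. Fix any clause width $k$, put $\eta=2^{-k}/3$, and take a formula with $n^{E+1}$ clauses.

A clause with variables $a$ and signs $s$ is falsified by $t$ with indicator $\prod_l(1-s_lt_{a_l})/2$. The fraction of falsified clauses is therefore
$$2^{-k}\Big(1-\sum_{\emptyset\ne J\subseteq[k]}\mathrm{cor}_{\Phi_J}(\chi_t)\Big),$$
where $\Phi_J$ has the equations $\big(a_J,-\prod_{l\in J}(-s_l)\big)$. It suffices to certify $\mathrm{val}(\Phi_J)<3\eta$ for every $J$. For a random formula, each $\Phi_J$ is a random system.

If $|J|=1$, the value is efficiently computable and tends to zero in probability. Otherwise, cut $\Phi_J$ into at least $n$ groups of $N$ equations and a remainder of fewer than $N$. Require the refuter to accept a fraction at least $1-\eta$ of the groups. This certifies $\mathrm{val}(\Phi_J)\le2\eta+1/n$, and it happens with probability $1-o(1)$ by Hoeffding's inequality. As $k$ was arbitrary, (NSC) fails for $C=E+1$. ∎

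Call a system *regular* if every variable occurs in at most $2kN/n$ equations. This is easy to check. By the Chernoff bound, it holds with probability $1-o(1)$ for a random system with $N\ge n^2$.

For $z\in\{-1,1\}^n$, let $\Phi^z$ be obtained by replacing each $(a,b)$ by $(a,b\chi_z(a))$. This preserves value and regularity.

**Lemma 8.** *If $\Phi$ is regular, $h$ is fixed, $u>0$ and $z$ is uniform, then*
$$\Pr[\mathrm{cor}_{\Phi^z}(h)\ge u]\le e^{-u^2n/(8k^2)}.$$

*Proof.* The correlation has mean zero, and flipping one coordinate of $z$ changes it by at most $4k/n$. Apply McDiarmid's inequality. ∎

### The case of the logistic loss, marginals and classification

**Lemma 9.** *Fix $k\ge2$, $\eta\in(0,1)$ and a task. There are an integer $K\ge2$ and constants $B,\alpha_0>0$ and $\vartheta\in(0,1/2]$, with $\alpha_0=1$ for the logistic loss, such that the following holds.*

*Let $d=Kn$, $n\ge k$, $\alpha\le\alpha_0$ and $m\ge d/\alpha^2$. There are an efficient randomised map $\varphi$ from equations to examples, sending $U$ to $\mathcal N_{n,k}$, and a power of two $\rho\le1$ with $B\alpha/2<\rho\le B\alpha$, with this property. If $\mathrm{val}(P)\ge\rho\eta$, and a device solving the task is run on the images of $m$ draws from $P$, then a learner not depending on $P$ obtains, with probability at least $1/2$, a function $h$ with $\mathrm{cor}_P(h)\ge\rho\vartheta$.*

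*Proof.* For each task we find constants $\gamma\le1$ and $\Gamma$ such that, with probability at least $1/2$,
$$\mathrm{cor}_P(h)\ge\gamma\,\mathrm{val}(P)-\Gamma\alpha.\tag{1}$$
The lemma then holds with $B=4\Gamma/(\gamma\eta)$, $\alpha_0=\min(1,1/B)$ and $\vartheta=\gamma\eta/2$.

Index the first $2n$ features by $(i,\sigma)\in[n]\times\{-1,1\}$. For $s\in\{-1,1\}^k$, let $x(a,s)$ have ones exactly at the features $(a_l,s_l)$. Given $t$, let $W$ be the number of $l$ with $s_l=t_{a_l}$. Then
$$(-1)^k\textstyle\prod_ls_l=\chi_t(a)(-1)^W.\tag{2}$$

*Classification.* Take $K=2$. The map $\varphi$ draws $s$ uniformly and outputs $x(a,s)$ with label $(-1)^kb\prod_ls_l$. The classifier $2\cdot\mathbf 1[W=0]-1$ is linear. By (2), its correlation with the label is $2^{1-k}\mathrm{cor}_P(\chi_t)$.

If the learner outputs $g$, set $h(a)=(-1)^k\,\mathbb E_s[g(x(a,s))\prod_ls_l]$. Then $\mathrm{cor}_P(h)$ is the correlation of $g$ with the label. So (1) holds with $\gamma=2^{1-k}$ and $\Gamma=2$.

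*The other two tasks.* Now $\varphi$ draws $s$ uniformly subject to $(-1)^k\prod_ls_l=-b$, and outputs $x(a,s)$ with a fresh fair label. By (2), $s$ has density $1-b\chi_t(a)(-1)^W$ relative to the uniform law. Thus for every function $f$,
$$\mathbb E f(W)=\mathbb E_0f(W)-A_f\,\mathrm{cor}_P(\chi_t),\qquad A_f=\mathbb E_0[(-1)^Wf(W)],\tag{3}$$
where $\mathbb E_0$ refers to $W\sim\mathrm{Bin}(k,1/2)$.

Suppose that, for every $t$, the task estimates the sample mean of a statistic with range $[0,R]$ and expectation (3), where $A_f>0$. By Hoeffding's inequality, all $2^n$ sample means are within $R\sqrt{n/m}\le R\alpha/\sqrt K$ of their expectations, except with probability $2(2/e^2)^n<1/6$. The learner picks $t$ with the smallest estimate and outputs $h=\chi_t$. This gives (1) with
$$\gamma=1,\qquad \Gamma=2(1+R/\sqrt K)/A_f.$$

For marginals, use the conjunction of the negations of the features $(i,t_i)$. Then $f=\mathbf 1[W=0]$, $A_f=2^{-k}$ and $R=1$. Take $K=2$.

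For the logistic loss, let $\kappa\ge2^{k+1}$ be an integer and $K=2k\kappa^2$. Give feature $(i,\sigma)$ the weight $\kappa\sqrt k\,(\mathbf 1[\sigma=t_i]-1/k)$, and give the remaining features weight zero. This vector $\theta_t$ has $\|\theta_t\|_2^2\le d$ and $\theta_t^{\top}\bar x=\kappa(W-1)$. We may take $R=2k\kappa$. Averaging the loss over the label gives
$$f(w)=\tfrac\kappa2|w-1|+\log\big(1+e^{-\kappa|w-1|}\big).$$
We have $|w-1|=w-1+2\cdot\mathbf 1[w=0]$, and affine functions contribute nothing to $A_f$ because $k\ge2$. Hence
$$A_f\ge\kappa2^{-k}-\log2\ge\kappa2^{-k-1},\qquad \Gamma\le2^{k+2}(1+\sqrt{2k})/\kappa .$$
Choose $\kappa$ so that $\Gamma\le\eta/4$. Then $\alpha_0=1$. ∎

In the proofs of Theorems 3 and 5, we absorb $\varphi$ into the device, which then takes equations as input. By joint convexity, this preserves differential privacy. For the same reason, $e_L$ of the new device under $U$ is at most $e_L$ of the old device under $\mathcal N_{n,k}$.

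### What a one-shot release reveals about a random system

A *$\rho$-noisy draw* from $\Phi=((a_i,b_i))_{i\le N}$ is $(a_i,b_i\xi)$, where $i$ is uniform and $\xi$ is an independent sign of mean $\rho$. The next lemma is unconditional. It says that each exposed example conveys $O(\rho^2)$ nats about the right-hand sides, and that everything else conveys at most one nat.

**Lemma 10.** *Let $M$ be any one-shot device on $m$ equations, and let $N\ge100Lm^3$. Let $\Phi$ be a random system with left-hand sides $\mathbf a$ and right-hand sides $\mathbf b$. Let $Y$ be the output of $M$ on $m$ independent $\rho$-noisy draws from $\Phi$. Then*
$$I(\mathbf b;Y\mid\mathbf a)\le3\rho^2e_L(M)+1.$$

*Proof.* The $b_i$ are independent, so the chain rule gives
$$I(\mathbf b;Y\mid\mathbf a)\le\sum_iI(b_i;Y\mid\mathbf a,\mathbf b_{-i}).\tag{4}$$

*Step 1: one right-hand side.* Fix $i$. The event that index $i$ is drawn at least twice is independent of $\Phi$ and has probability at most $m^2/N^2$. Revealing whether it occurred can only increase the $i$-th term of (4), and its occurrence contributes at most $m^2/N^2$.

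Condition on the complement, and on $\mathbf a,\mathbf b_{-i}$. Index $i$ is then drawn once with probability $p=m/(N-1+m)\le m/N$.

Let $Q$ be the output law when all draws come from the other $N-1$ equations. Let $R_\pm$ be the output law when a uniform position holds $(a_i,\pm1)$ and the other draws come from those $N-1$ equations. Put $\bar R=(R_++R_-)/2$ and $\Delta=(R_+-R_-)/2$. Given $b_i$, the law of $Y$ is
$$(1-p)Q+p\bar R+b_i\,p\rho\,\Delta .$$
Pointwise, we have
$$\Delta^2\le\bar R^2\le 4LQ\bar R+\bar R\,(\bar R-4LQ)_+ .$$
Bounding relative entropy by the $\chi^2$ divergence, the conditional information is at most
$$\sum_o\frac{p^2\rho^2\Delta^2}{(1-p)Q+p\bar R}\le8Lp^2+\rho^2p\,D_{4L}(\bar R\|Q).\tag{5}$$

*Step 2: comparison with exposure.* We claim that
$$\mathbb E\,D_{4L}(\bar R\|Q)\le\frac{3e_L(M)}m+\frac{64L+m^2}N.\tag{6}$$

By joint convexity, it suffices to bound the average of $D_{4L}(M_\omega\|Q')$ over a uniform position $j$ and the draws at the other $m-1$ positions. Here $M_\omega$ is the output law with $\omega$ at position $j$. The equation $\omega$ is $a_i$ with a fair sign, so it is uniform and independent of the other equations of $\Phi$. The law $Q'$ is the average of $M_{\omega'}$ over a noisy draw $\omega'$ from the equations other than the $i$-th.

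The other $m-1$ indices fail to be distinct with probability at most $m^2/N$, and in that case we use $D_{4L}\le1$. When they are distinct, the drawn equations are i.i.d. from $U$. Condition on them. There remain $N-m$ unused equations other than the $i$-th, and these are still i.i.d. from $U$.

Put $\bar M=\mathbb E_{\omega\sim U}M_\omega$. For an output $o$ with $\bar M(o)>0$, define
$$\Lambda(\omega)=\frac{M_\omega(o)}{\bar M(o)},\qquad \beta(o)=\mathbb E_\omega(\Lambda(\omega)-L)_+,\qquad A=\frac{Q'(o)}{\bar M(o)}.$$
Each unused equation $(a,b)$ gives a variable $Z=\mathbb E_\xi\min(\Lambda(a,b\xi),L)$. These variables are independent, lie in $[0,L]$ and have mean $1-\beta(o)$. Moreover $A\ge N^{-1}\sum Z$.

If $\beta(o)\le1/2$, then $N^{-1}\sum Z$ has mean at least $3/8$ and variance at most $L/N$. Chebyshev's inequality therefore gives, whatever the value of $\beta(o)$,
$$\Pr[A<1/4]\le2\beta(o)+64L/N .$$
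Since $\omega$ is independent of $A$ and $\mathbb E\Lambda(\omega)=1$,
$$\mathbb E(\Lambda(\omega)-4LA)_+\le\beta(o)+\Pr[A<1/4]\le3\beta(o)+64L/N .$$
Multiply by $\bar M(o)$ and sum over $o$, using $\sum_o\bar M(o)\beta(o)=\mathbb E_\omega D_L(M_\omega\|\bar M)$. Averaging over the other positions and over $j$ proves (6).

*Step 3.* Combining (4), (5) and (6) yields
$$I(\mathbf b;Y\mid\mathbf a)\le3\rho^2e_L(M)+\frac{m^2+8Lm^2+64Lm+m^3}{N}.$$
The last fraction is at most $74Lm^3/N\le1$. ∎

### Proof of Theorem 3

Take $k,\eta$ from Lemma 7 with $E=4C+1$, and then $K,B,\alpha_0,\vartheta$ from Lemma 9. Set
$$c_1=\frac{\vartheta^2}{50k^2},\qquad c=\frac{c_1\eta}{15B^2K},\qquad L=d^C .$$
Suppose that $e_L(M)<cd/\alpha^2$ for all large $d=Kn$. Let $N$ be a power of two in $[100Lm^3,200Lm^3]$. For large $n$, we have $n^2\le N\le n^E$.

For a fixed system $\Phi$, draw $z$ uniformly and run $M$ on $m$ independent $\rho$-noisy draws from $\Phi^z$. Call the output $Y$, and define
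$$\mathcal I(\Phi)=I(z;Y).$$

*Systems with a good solution.* Let $\Phi$ be regular with $\mathrm{val}(\Phi)\ge\eta$. Noise multiplies all correlations by $\rho$. By Lemma 9, the learner obtains from $Y$ a function $h$ with $\mathrm{cor}_{\Phi^z}(h)\ge\vartheta$, with probability at least $1/2$.

If $h$ and $z$ were independent, this event would have probability at most $e^{-\vartheta^2n/(8k^2)}$, by Lemma 8. Data processing for relative entropy gives, for large $n$,
$$\mathcal I(\Phi)\ge\frac{\vartheta^2n}{16k^2}-\log2\ge3c_1n.\tag{7}$$

*Random systems.* Let $\Phi$ be random, and let $\mathbf b'$ be the right-hand sides of $\Phi^z$. They are uniform and independent of $\mathbf a$. Given $\mathbf a$, the output depends on $(z,\mathbf b)$ only through $\mathbf b'$. By Lemma 10,
$$\mathbb E\,\mathcal I(\Phi)=I(z;Y\mid\mathbf a,\mathbf b)\le I(\mathbf b';Y\mid\mathbf a)\le3B^2cKn+1\le c_1\eta n/4$$
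for large $n$. Hence, with probability at least $1-\eta/2$, the system is regular and
$$\mathcal I(\Phi)\le c_1n.\tag{8}$$

*The refuter.* From $\Phi$ we can write down a polynomial-size circuit that samples $(z,Y)$ exactly, since $N$ and $\rho$ are powers of two. This circuit contains the device but not the learner.

Let $q=\lfloor2c_1n/\log2\rfloor$. Let $X_1$ be $(z,Y)$ followed by $q$ fresh uniform bits. Let $X_2$ be $Y$ followed by $n$ fresh uniform bits. In bits,
$$H(X_1)-H(X_2)=q-\mathcal I(\Phi)/\log2 .$$
For large $n$, this is at least $1$ under (8) and at most $-1$ under (7). Checking regularity and then entropy difference gives a polynomial-size $\eta$-refuter. This contradicts Lemma 7. ∎

### Differential privacy results for interactive devices

With interaction, the transcript cannot be sampled without the learner, so entropy difference no longer applies. We instead show that random systems yield nearly the same transcript law, and take samples from that law as advice. Write $\mathrm{TV}$ for total variation distance.

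**Lemma 11.** *Let a device be $(\varepsilon,\delta)$-differentially private. Draw each of its $m$ inputs independently, from a distribution $P$ with probability $w$ and from a fixed distribution otherwise. Let $\mathbf P_P$ be the transcript law. If $\Phi$ is a list of $N$ i.i.d. draws from a distribution $P_0$, then*
$$\mathbb E\,\mathrm{TV}(\mathbf P_\Phi,\mathbf P_{P_0})\le mw\delta+\frac{me^\varepsilon}{\sqrt N}+\frac{m^2}N .$$

*Proof.* Replace $P_0$ by $\Phi=(\omega_1,\dots,\omega_N)$ one position at a time. The replacement at a given position matters with probability $w$. By convexity, we may condition on the draws at all other positions. These use at most $m$ entries of $\Phi$.

Let $M_\omega$ be the transcript law with $\omega$ at the remaining position, and let $\bar M=\mathbb E_{\omega\sim P_0}M_\omega$. We must bound
$$\tfrac12\,\mathbb E\Big\|\frac1N\sum_i(M_{\omega_i}-\bar M)\Big\|_1 .$$
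The used entries contribute at most $m/N$. The others are i.i.d. from $P_0$. For these, write
$$M_\omega=\min(M_\omega,e^\varepsilon\bar M)+(M_\omega-e^\varepsilon\bar M)_+$$
and centre both parts. The second part has mass at most $\delta$, so it contributes at most $\delta$. For the first part, the normalised sum has standard deviation at most $e^\varepsilon\bar M(o)/\sqrt N$ at each $o$, so it contributes at most $e^\varepsilon/\sqrt N$. Multiply by $w$ and sum over the $m$ positions. ∎

**Lemma 12.** *Fix $\zeta\in(0,1/10)$. Let $\mathbf P_0$ and $\mathbf P_\Phi$ be laws on a finite set, where $\Phi$ ranges over a set of $\ell$-bit strings. Suppose that for every $V$ in the support of $\mathbf P_0$ there are $c_V>0$ and a circuit $C_V$ of size at most $T$ with*
$$\frac{\mathbf P_\Phi(V)}{\mathbf P_0(V)}=c_V\cdot\#\{u:C_V(\Phi,u)=1\}\quad\text{for all }\Phi.\tag{9}$$
*Then a nondeterministic circuit of size $\mathrm{poly}(T,\ell)$ accepts when $\mathrm{TV}(\mathbf P_\Phi,\mathbf P_0)\le\zeta^2$ and rejects when $\mathrm{TV}(\mathbf P_\Phi,\mathbf P_0)>5\zeta$.*

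*Proof.* Write $R_\Phi(V)$ for the ratio in (9), so that
$$\mathrm{TV}(\mathbf P_\Phi,\mathbf P_0)=\mathbb E_{\mathbf P_0}(1-R_\Phi)_+ .$$
By Hoeffding's inequality and a union bound, there is a list of $O(\ell/\zeta^2)$ points $V$ with the following property. For every $\Phi$, the frequencies in the list of the events $R_\Phi\ge1-\zeta$ and $R_\Phi\ge1-2\zeta$ are within $\zeta$ of their $\mathbf P_0$-probabilities.

For each listed $V$, hard-wire $C_V$ and the threshold $\lceil(1-\zeta)/c_V\rceil$. The set lower bound test accepts if $R_\Phi(V)\ge1-\zeta$ and rejects if $R_\Phi(V)<1-2\zeta$. Our circuit accepts when a fraction at least $1-2\zeta$ of these tests accept.

If the distance is at most $\zeta^2$, Markov's inequality gives $\mathbf P_0[R_\Phi\ge1-\zeta]\ge1-\zeta$, so the circuit accepts. Conversely, acceptance implies $\mathbf P_0[R_\Phi\ge1-2\zeta]\ge1-3\zeta$, so the distance is at most $2\zeta+3\zeta$. ∎

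Transcripts satisfy (9) whenever the sample is generated from $\Phi$ by a small circuit making uniform choices in fixed finite ranges. To see this, note that the probability of a transcript is a product of two factors:

- the probability that the learner sends its messages when fed those of the device, which does not depend on $\Phi$;
- the fraction of choices $u$, for the sample and the device's coins, with which the device sends its messages when fed those of the learner.

A small circuit checks the second condition. The same factorisation shows that the law of the learner's output, given the transcript, does not depend on the sample.

### Proof of Theorem 6

Let $P_0$ draw an observation from $\mu$ and a fair label, and let $\mathbf P_0$ be the transcript law on $m$ draws from $P_0$. For a list $\Phi$ of $N$ examples, let $\mathbf P_\Phi$ be the transcript law on $m$ draws from $\Phi$. Let $-\Phi$ have all labels reversed. Take the circuit of Lemma 12 with $\zeta=1/31$, and accept if it accepts both $\Phi$ and $-\Phi$.

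Suppose $\Phi$ is consistent with a member of $\mathcal C$. Then so is $-\Phi$. The learner's hypothesis agrees with most labels of $\Phi$ with probability at least $2/3$ under $\mathbf P_\Phi$, and at most $1/3$ under $\mathbf P_{-\Phi}$. One of these laws is therefore at distance at least $1/6>5\zeta$ from $\mathbf P_0$, and we reject.

If $\Phi$ is random, Lemma 11 with $w=1$ bounds each expected distance by $3\cdot10^{-5}$. By Markov's inequality, both distances are at most $\zeta^2$ with probability above $9/10$. ∎

### Proof of Theorem 5

We place many systems on disjoint blocks of variables. The learner must make progress on a constant fraction of the blocks, while each block receives only a small share of the examples.

Take $k,\eta$ from Lemma 7 with $E=6Cr+1$, and then the constants of Lemma 9. We will refute systems with $n_0$ variables and $N=n_0^E$ equations. Put
$$G=n_0^{r-1},\qquad n=Gn_0,\qquad d=Kn,\qquad \zeta=\frac{\vartheta}{25},\qquad c=\frac{\zeta^2\eta}{8BK}.$$
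Suppose that $\delta<cd^{1-1/r}/(\alpha m)$ for all large $d$.

Split the $n$ variables into $G$ blocks of size $n_0$. Given distributions $P_1,\dots,P_G$ of equations on the respective blocks, define $P$ as follows. With probability $\rho$, choose a uniform block $g$ and draw from $P_g$. Otherwise, output a fixed left-hand side with a fair sign. Writing $h_g$ for the restriction of $h$ to block $g$, we have
$$\mathrm{val}(P)=\frac\rho G\sum_g\mathrm{val}(P_g),\qquad \mathrm{cor}_P(h)=\frac\rho G\sum_g\mathrm{cor}_{P_g}(h_g).$$

*Choosing the other blocks.* Let $\mathcal Y$ be the finite set of regular systems of value at least $\eta$. Suppose every $P_g$ belongs to $\mathcal Y$. By Lemma 9, with probability at least $1/2$ the average of $\mathrm{cor}_{P_g}(h_g)$ is at least $\vartheta$. Correlations are at most $1$, so for a uniform block $g$,
$$\Pr[\mathrm{cor}_{P_g}(h_g)\ge\vartheta/2]\ge\vartheta/4.\tag{10}$$

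A *context* consists of a block $g$ and a member of $\mathcal Y$ for every other block. Consider the zero-sum game in which one player picks a context and the other picks $\Phi\in\mathcal Y$ for block $g$. The first player's payoff is $\Pr[\mathrm{cor}_\Phi(h_g)\ge\vartheta/2]$.

Against a mixed strategy $\nu$ on $\mathcal Y$, the first player can choose $g$ uniformly and fill the other blocks independently from $\nu$. By (10), this earns at least $\vartheta/4$. The minimax theorem therefore gives one distribution of contexts that earns at least $\vartheta/4$ against every $\Phi\in\mathcal Y$.

*Two experiments.* Draw a context from this distribution and a uniform $z\in\{-1,1\}^{n_0}$. Let $\mathbf P_\Phi$ be the joint law of the context, $z$ and the transcript when block $g$ holds $\Phi^z$. Let $\mathbf P_0$ be the corresponding law when block $g$ holds $U$. The context and $z$ have the same law in both experiments and can be hard-wired into $C_V$. Thus (9) holds with polynomial-size circuits.

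Let $\Phi\in\mathcal Y$. Every $\Phi^z$ lies in $\mathcal Y$, so the event $\mathrm{cor}_{\Phi^z}(h_g)\ge\vartheta/2$ has probability at least $\vartheta/4$ in the first experiment. In the second, $z$ is independent of $h_g$, and Lemma 8 bounds its probability by $e^{-\vartheta^2n_0/(32k^2)}$. For large $n_0$, it follows that
$$\mathrm{TV}(\mathbf P_\Phi,\mathbf P_0)>\vartheta/5=5\zeta .$$

Now let $\Phi$ be random. Apply Lemma 11 with $w=\rho/G$, for each context and each $z$. For large $n_0$ we have $N\ge d^{6C}$. Also $d^{1-1/r}\le KG$. Hence
$$\mathbb E\,\mathrm{TV}(\mathbf P_\Phi,\mathbf P_0)\le\frac{m\rho\delta}G+o(1)\le cBK+o(1)\le\frac{\zeta^2\eta}4 .$$
With probability at least $1-\eta/2$, the system is therefore regular and the distance is at most $\zeta^2$.

The regularity check, together with the circuit of Lemma 12, is a polynomial-size $\eta$-refuter for all large $n_0$. This contradicts Lemma 7. ∎

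## Claims

1. Under (NSC), for the tasks and parameter ranges of Theorem 3, no efficient one-shot transformation improves on a raw subsample by more than a constant factor, in exposure or in $\delta$, for all large $d$.
2. Under (NSC), for the tasks and parameter ranges of Theorem 5, the same holds for $\delta$ with interaction, up to a factor $O(d^{1/r}/\alpha)$.
3. Unconditionally, for every class closed under negation, learning through a polynomial-size device with $\varepsilon=O(\log d)$ and $\delta\le10^{-5}/m$ yields polynomial-size certificates that randomly labelled samples of polynomial size are not realisable.
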